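# Online Learning to Transport via a Swapping Argument

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guo, Hur, Liang and Ryan (2022) bound the regret of the minimal selection strategy for online learning with displacement convex losses on Wasserstein space. Their proof imports Brenier's theorem and a subgradient inequality that rests on the theory of Wasserstein geodesics. We prove the same bound directly from the definitions, in three short steps that use no theorem of optimal transport. Brenier's theorem and the geodesic theory are replaced by one observation: swapping a member of an optimal pair for a random vector with the same law cannot lower the cost. The constants are unchanged, and neither absolute continuity nor lower semicontinuity is needed. We also shorten the analysis of their zeroth-order algorithm by using a single coupling for the whole game.

## 1 Introduction

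The regret analysis of online gradient descent (Zinkevich, 2003) consists of expanding a square. If $\xi_t$ is a subgradient of a convex loss $\ell_t$ at $x_t$ and $x_{t+1}=x_t-\eta\xi_t$, then for every $z$,

$$
|x_{t+1}-z|^2\le |x_t-z|^2+2\eta\big(\ell_t(z)-\ell_t(x_t)\big)+\eta^2|\xi_t|^2 . \tag{1}
$$

Guo et al. (2022) extend (1) to the **Online Learning to Transport (OLT)** problem. In round $t=1,\dots,T$ of this game,

- the adversary secretly fixes a functional $\mathcal E_t$ on probability measures;
- the player announces a probability measure $\mu_t$ on $\mathbb R^d$;
- the player learns $\mathcal E_t$ and pays $\mathcal E_t(\mu_t)$.

Their main theorem, the discrete-time regret bound of their Section 2.3, concerns the player who moves $\mu_t$ against the Fréchet subgradient of least norm, called the minimal selection.

Their proof is brief because it quotes the step that makes the measure-valued problem harder than (1). A subgradient at $\mu$ is defined through optimal couplings of $\mu$ with *nearby* measures. Convexity is defined through an optimal coupling of $\mu$ with a *distant* measure $\nu$. To combine the two, one must know that the nearby coupling is a shortened copy of the distant one. This is usually obtained from the description of optimal maps as gradients of convex functions, or from the structure of Wasserstein geodesics.

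We obtain it from one line of algebra, equation (7) below. The whole proof then fits in half a page. It uses no existence or uniqueness theorem for optimal maps, no convex potentials, no theorem on geodesics, and no triangle inequality for $W_2$. Its only outside ingredient is sampling from a conditional distribution.

**Related work.** Two of our three steps are borrowed. Step 2 is the difference-quotient argument of Ambrosio et al. (2005, Section 10.1.1). Step 3 is the expansion (1) as used by Guo et al. (2022); see Durmus et al. (2019) and Salim et al. (2020, Lemma 7) for potential energies. The conclusion of Step 1 is also known (Ambrosio et al., 2005, Lemma 7.2.1 and Theorem 7.2.2), and its classical proof likewise begins by gluing couplings. Our contribution is to reach that conclusion by a direct computation, which removes the transport theory from the regret bound. The computation is elementary and may be folklore.

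Representing measures by random vectors in $L^2$ is the lifting of Lions (see Cardaliaguet, 2013). Cavagnari et al. (2023) use it for functionals that are convex along all couplings, a stronger hypothesis than ours. Subgradient inequalities at singular measures appear in Ambrosio et al. (2005, Theorem 10.3.6) and Lanzetti et al. (2022, Proposition 2.8). Bayraktar et al. (2026) extend the continuous-time bound of Guo et al. using the Wasserstein chain rule and the differentiability of the distance. We treat discrete time only.

**Notation.** We write $\mathcal P_2$ for the Borel probability measures on $\mathbb R^d$ with finite second moment, $\mathbf i$ for the identity map, $f_\#\mu$ for a pushforward, and $[n]=\{1,\dots,n\}$. The Euclidean norm and inner product are $|x|$ and $x\cdot y$. For square-integrable random vectors, $\langle X,Y\rangle=\mathbb E[X\cdot Y]$ and $\|X\|^2=\langle X,X\rangle$. The notation $X\sim\mu$ means that $X$ has law $\mu$.

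## 2 Optimal Pairs, Swapping, and Regret Bound

We first record the swapping inequality, then state the two definitions that enter the theorem, and then prove it.

### 2.1 Wasserstein Space

For $\mu,\nu\in\mathcal P_2$, let

$$
W_2(\mu,\nu)=\inf\{\|X-Y\| : X\sim\mu,\ Y\sim\nu\},
$$

the infimum being over all joint laws. A pair $(X,Y)$ that attains it is an *optimal pair*, and its joint law is an *optimal coupling*.

Suppose $(X,Y)$ is optimal, and let $X'$ be a random vector on the same probability space with the same law as $X$. Then $\|X-Y\|^2\le\|X'-Y\|^2$ and $\|X'\|=\|X\|$. Expanding the squares gives the *swapping inequality*

$$
\langle X'-X,\,Y\rangle\le 0 . \tag{2}
$$

We also use one fact from probability (Kallenberg, 2002, Theorem 6.10). If a probability measure $\gamma$ on $\mathbb R^d\times\mathbb R^d$ has the law of $Z$ as its second marginal, then an extension of the probability space carries an $X'$ with $(X',Z)\sim\gamma$. One draws $X'$ from the conditional distribution of $\gamma$ given that the second coordinate equals $Z$.

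### 2.2 Displacement Convexity and Subgradients

Let $\mathcal E\colon\mathcal P_2\to(-\infty,\infty]$.

**Definition 1 (Displacement Convexity; McCann, 1997).** Let $\mathcal E(\mu)$ and $\mathcal E(\nu)$ be finite. We call $\mathcal E$ *displacement convex from $\mu$ to $\nu$* if some optimal pair $(X,Y)$ with $X\sim\mu$ and $Y\sim\nu$ satisfies

$$
\mathcal E\big(\operatorname{law}((1-s)X+sY)\big)\le(1-s)\,\mathcal E(\mu)+s\,\mathcal E(\nu)\qquad\forall s\in[0,1]. \tag{3}
$$

**Definition 2 (Fréchet Subdifferential; Ambrosio et al., 2005).** A field $\boldsymbol\xi\in L^2(\mu;\mathbb R^d)$ belongs to $\partial\mathcal E(\mu)$ if $\mathcal E(\mu)$ is finite and there are optimal couplings $\gamma_\rho$ of $\mu$ and $\rho$, one for each $\rho\in\mathcal P_2$, such that

$$
\mathcal E(\rho)-\mathcal E(\mu)\ge\int\boldsymbol\xi(x)\cdot(z-x)\,d\gamma_\rho(x,z)-o\big(W_2(\mu,\rho)\big)\qquad\text{as }W_2(\mu,\rho)\to0. \tag{4}
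$$

**Remark 1.** Guo et al. state these definitions for absolutely continuous $\mu$, in terms of the optimal maps $\mathbf t_\mu^\rho$. Their definitions are the special cases

$$
Y=\mathbf t_\mu^\nu(X)\quad\text{in (3)},\qquad \gamma_\rho=(\mathbf i,\mathbf t_\mu^\rho)_\#\mu\quad\text{in (4)}.
$$

Brenier's theorem is what gives their notation its meaning, but it plays no part in what follows. We apply (4) only to the interpolants in (3), which are absolutely continuous in their setting. So it does not matter whether their limit is read over all $\rho$ or only over absolutely continuous $\rho$.

### 2.3 Regret Bound for OLT

The analogue of (1) is the following evolution variational inequality (EVI).

**Lemma 1 (EVI).** *Let $\mathcal E$ be displacement convex from $\mu$ to $\nu$. Let $\boldsymbol\xi\in\partial\mathcal E(\mu)$, $\eta>0$, and $\mu_\eta=(\mathbf i-\eta\boldsymbol\xi)_\#\mu$. Then*

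$$
W_2^2(\mu_\eta,\nu)\le W_2^2(\mu,\nu)+2\eta\big(\mathcal E(\nu)-\mathcal E(\mu)\big)+\eta^2\int|\boldsymbol\xi|^2\,d\mu . \tag{5}
$$

*Proof.* Let $(X,Y)$ be the optimal pair in (3). For $s\in(0,1)$, put

$$
Z=(1-s)X+sY,\qquad \rho=\operatorname{law}(Z), \tag{6}
$$

and draw $X'$ so that $(X',Z)$ has the law $\gamma_\rho$ in (4). Both $X$ and $X'$ have law $\mu$.

*Step 1: $X'=X$.* Apply (2) first to the optimal pair $(X',Z)$ and then to the optimal pair $(X,Y)$:

$$
0\le\langle X'-X,\,Z\rangle\le(1-s)\langle X'-X,\,X\rangle=-\frac{1-s}{2}\,\|X'-X\|^2 . \tag{7}
$$

The equality holds because $\|X'\|=\|X\|$. Hence $X'=X$ almost surely, and so $(X,Z)\sim\gamma_\rho$.

*Step 2: let $s\to0$.* We have $Z-X=s(Y-X)$, and therefore $W_2(\mu,\rho)\le s\|Y-X\|$. By (3), (4) and Step 1,

$$
s\big(\mathcal E(\nu)-\mathcal E(\mu)\big)\ge\mathcal E(\rho)-\mathcal E(\mu)\ge s\,\langle\boldsymbol\xi(X),Y-X\rangle-o(s).
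$$

Dividing by $s$ and letting $s\to0$ gives $\langle\boldsymbol\xi(X),Y-X\rangle\le\mathcal E(\nu)-\mathcal E(\mu)$.

*Step 3: expand the square.* Since $X-\eta\boldsymbol\xi(X)\sim\mu_\eta$,

$$
W_2^2(\mu_\eta,\nu)\le\|X-\eta\boldsymbol\xi(X)-Y\|^2=W_2^2(\mu,\nu)+2\eta\langle\boldsymbol\xi(X),Y-X\rangle+\eta^2\|\boldsymbol\xi(X)\|^2 .
$$

Step 2 now gives (5). ∎

**Theorem 1 (Regret Bound).** *Let $\eta>0$ and $\mu_1,\nu\in\mathcal P_2$. For $t\in[T]$, let $\boldsymbol\xi_t\in\partial\mathcal E_t(\mu_t)$ and $\mu_{t+1}=(\mathbf i-\eta\boldsymbol\xi_t)_\#\mu_t$. Suppose that $\mathcal E_t$ is displacement convex from $\mu_t$ to $\nu$ whenever $\mathcal E_t(\nu)<\infty$. Then*

$$
\sum_{t=1}^T\mathcal E_t(\mu_t)-\sum_{t=1}^T\mathcal E_t(\nu)\le\frac{W_2^2(\mu_1,\nu)-W_2^2(\mu_{T+1},\nu)}{2\eta}+\frac\eta2\sum_{t=1}^T\int|\boldsymbol\xi_t|^2\,d\mu_t . \tag{8}
$$

*Proof.* If some $\mathcal E_t(\nu)$ is infinite, the left side is $-\infty$. Otherwise, sum (5) over the rounds and divide by $2\eta$. ∎

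**Remark 2.** The minimal selection $\partial^o\mathcal E_t(\mu_t)$ is by definition an element of the subdifferential. By Remark 1, the choice $\boldsymbol\xi_t=\partial^o\mathcal E_t(\mu_t)$ therefore gives the theorem of Guo et al. in full, including the negative terminal term. If $W_2(\mu_1,\nu)\le D$ and $\int|\boldsymbol\xi_t|^2d\mu_t\le L^2$ for all $t$, the stepsize $\eta=D/(L\sqrt T)$ gives regret at most $DL\sqrt T$.

**Remark 3.** The strategy of Guo et al. is defined only while the iterates remain absolutely continuous. This can fail after one round: the loss $\mathcal E_1(\mu)=\frac1{2\eta}\int|x|^2d\mu$ gives $\boldsymbol\xi_1=\mathbf i/\eta$ and $\mu_2=\delta_0$. Theorem 1 allows such iterates.

## 3 Zeroth-Order Information with a Single Coupling

Guo et al. also study a particle method, the *minimal selection or exploration* (MSoE) algorithm. Their analysis chooses a new, random optimal coupling in every round. Because the losses here are averages over particles, one deterministic coupling is enough.

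Fix hubs $z_1,\dots,z_n$ and starting points $x_1^1,\dots,x_m^1$ in $\mathbb R^d$. The player uses $\mu_t=\frac1m\sum_j\delta_{x_j^t}$ and pays $\mathcal V_t(\mu_t)=\int V_t\,d\mu_t$, where $V_t\colon\mathbb R^d\to\mathbb R$ is lower semicontinuous but need not be convex.

**Definition 3 (MSoE Algorithm; Guo et al., 2022).** Call particle $j$ *feasible* in round $t$, written $j\in S^t$, if some $\xi\in\mathbb R^d$ satisfies

$$
V_t(x_j^t)-V_t(z_i)\le\xi\cdot(x_j^t-z_i)\qquad\forall i\in[n].
$$

For $j\in S^t$, let $\xi_j^t$ be the shortest such vector and let $\Delta_j^t=0$. For $j\notin S^t$, let $\xi_j^t=0$ and $\Delta_j^t=\max_i\,[V_t(x_j^t)-V_t(z_i)]_+$, where $[\,\cdot\,]_+$ is the positive part. With independent standard Gaussian vectors $g_j^t$, set

$$
x_j^{t+1}=x_j^t-\eta\,\xi_j^t-\sqrt{\eta\Delta_j^t/d}\;g_j^t .
$$

**Theorem 2.** *Let $c_j^t=\mathbb E\big[\frac\eta2|\xi_j^t|^2+\frac32\Delta_j^t\big]$, and suppose these numbers are finite. For every probability measure $\nu$ on the hubs,*

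$$
\mathbb E\sum_{t=1}^T\big(\mathcal V_t(\mu_t)-\mathcal V_t(\nu)\big)\le\frac{W_2^2(\mu_1,\nu)-\mathbb E\,W_2^2(\mu_{T+1},\nu)}{2\eta}+\frac1m\sum_{t=1}^T\sum_{j=1}^m c_j^t . \tag{9}
$$

The proof is in Appendix A.

**Remark 4.** The three theorems in Sections 3.1 and 3.2 of Guo et al. follow from (9).

- If every $V_t$ is convex, all particles are feasible. There is no randomness, and (9) is their bound for the minimal selection algorithm.
- For general $V_t$, dropping the terminal term gives their MSoE bound, which is trivial if some $c_j^t$ is infinite.
- Under their non-expansion and shrinking conditions, a feasible particle stays feasible, and an infeasible one becomes feasible with conditional probability at least $\gamma$. If $|V_t|\le B$, then $\mathbb E\Delta_j^t\le2B(1-\gamma)^{t-1}\mathbf 1_{j\notin S^1}$. The $\Delta$-terms in (9) thus total at most $3B\gamma^{-1}|[m]\setminus S^1|/m$, which gives their third bound.

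## 4 Discussion

The regret bound for OLT needs one line beyond its Euclidean model, namely (7). The saving is in prerequisites and in the length of the complete argument. The limit and the telescoping square are the same as before.

One might hope to shorten the proof of Theorem 1 further by fixing a single coupling, as in Section 3. However, the inequality of Step 2 can fail for a pair that is no longer optimal. Take $d=1$ and $\mu_1=\nu=N(0,1)$, with the optimal pair $Y=X_1$. Let $\mathcal E_1(\mu)=\eta^{-1}\int x^2d\mu$, and let $\mathcal E_2$ be the negative entropy. The first update sends $X_1$ to $X_2=-X_1$, so $\mu_2=\nu$ and $\boldsymbol\xi_2(x)=-x$. Then

$$
\langle\boldsymbol\xi_2(X_2),Y-X_2\rangle=2>0=\mathcal E_2(\nu)-\mathcal E_2(\mu_2).
$$

This is why Lemma 1 is applied with a fresh optimal pair in each round.

## Appendix A: Proof of Theorem 2

Fix a particle $j$ and a hub $i$. Whether or not $j$ is feasible,

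$$
V_t(x_j^t)-V_t(z_i)\le\xi_j^t\cdot(x_j^t-z_i)+\Delta_j^t .
$$

Since the $c_j^t$ are finite, all iterates are square-integrable and the right side is integrable. The vector $g_j^t$ is centered, is independent of the past, and satisfies $\mathbb E|g_j^t|^2=d$. Hence

$$
\mathbb E|x_j^{t+1}-z_i|^2=\mathbb E\Big[|x_j^t-z_i|^2-2\eta\,\xi_j^t\cdot(x_j^t-z_i)+\eta^2|\xi_j^t|^2+\eta\Delta_j^t\Big].
$$

Combining the two displays and summing over $t$ gives

$$
\mathbb E\sum_{t=1}^T\big(V_t(x_j^t)-V_t(z_i)\big)\le\frac{|x_j^1-z_i|^2-\mathbb E|x_j^{T+1}-z_i|^2}{2\eta}+\sum_{t=1}^Tc_j^t . \tag{10}
$$

Write $\nu=\sum_ia_i\delta_{z_i}$. Choose weights $\pi_{ji}\ge0$ with $\sum_i\pi_{ji}=1/m$ and $\sum_j\pi_{ji}=a_i$ that minimize $\sum_{i,j}\pi_{ji}|x_j^1-z_i|^2$. The minimum equals $W_2^2(\mu_1,\nu)$. These deterministic weights couple $\mu_t$ with $\nu$ in every round, so $\sum_{i,j}\pi_{ji}|x_j^{T+1}-z_i|^2\ge W_2^2(\mu_{T+1},\nu)$. Averaging (10) with the weights $\pi_{ji}$ gives (9). ∎
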